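# Hardness of Submodular Cost Allocation: A Direct Reduction from 3-Coloring

Claude

*Autonomous unpublished manuscript*

## Abstract

In Minimum Submodular Cost Allocation (MSCA), a ground set has to be split among $k$ nonnegative submodular cost functions as cheaply as possible. Ene and Vondrák proved that recognizing instances of optimal value zero is NP-hard, already for three functions that are each a 0/1 linear function plus a directed cut function. We give a short proof of their theorem by a reduction from 3-Coloring whose only gadget is a path with four edges. The cut functions it produces are undirected. As a consequence, Partition Matching is NP-complete for every fixed $k\ge3$, including the cases $k=3,4$ that they left open.

## 1 Introduction

Many labeling problems, such as Multiway Cut and Uniform Metric Labeling, charge each label a submodular function of the set of elements that receive it. Here $f:2^V\to\mathbb R$ is called submodular when $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B\subseteq V$. Chekuri and Ene [3] proposed the following common framework.

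**Minimum Submodular Cost Allocation (MSCA).** The input consists of submodular functions $f_1,\dots,f_k:2^V\to\mathbb R_+$. The task is to minimize $\sum_i f_i(A_i)$ over partitions $(A_1,\dots,A_k)$ of $V$, where parts may be empty.

For monotone functions, Svitkina and Tardos [8] obtained an $O(\log|V|)$-approximation, and Mizutani [7] recently obtained a $k/2$-approximation. Without monotonicity, Ene and Vondrák [4] showed that no multiplicative guarantee is possible in polynomial time unless P = NP.

Their proof, the only earlier one we know of, has three stages. It first encodes Monotone 1-in-3 SAT by five families of disjoint sets. It then merges these families into three lattices, and checks that the new unions and intersections create no false solutions. Finally, it converts the lattices into cost functions through Birkhoff's representation.

**Our Results.** We reprove the main theorem of [4] in one step. For a directed graph $G$, let $\delta_G(S)$ be the number of arcs leaving $S$; this is a standard example of a submodular function.

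**Theorem 1** (Ene and Vondrák [4]). *Deciding whether an MSCA instance has optimal value zero is NP-hard. This holds for $k=3$ and functions*
$$f_i(S)=\sum_{x\in S}c_{ix}+\delta_{G_i}(S),$$
*given by coefficients $c_{ix}\in\{0,1\}$ and directed graphs $G_i$ on $V$.*

The proof writes down the three graphs directly and uses no lattices. It rests on one observation: a path with four edges can forbid its endpoints from both receiving a given label, while allowing every other pair of labels. The only outside fact it needs is the NP-completeness of 3-Coloring.

Every arc in the construction is accompanied by its reverse, so the theorem also holds for undirected cut functions. This settles a question posed in [4, Section 2] about Partition Matching, which is defined in Section 3.

**Corollary 2.** *Partition Matching is NP-complete for every fixed $k\ge3$.*

**Related Work.** Replacing each edge of a graph by a gadget is a standard technique. Paths that exclude a single pair of colors at their ends appear, for list coloring, as the forbidding paths of Bonsma and Cereceda [2]. The stars that our construction places at the original vertices are the vertex sets in Karp's reduction from Chromatic Number to Exact Cover [6]. Amburg, Veldt and Benson [1] use an edge gadget with three edge colors to reduce Max Cut to a related clustering problem. Their objective differs in that it also charges an edge when neither endpoint has its color. Our contribution is the particular path below and its use for MSCA.

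**Organization.** Section 2 contains the entire proof of Theorem 1. Section 3 derives Corollary 2 and recovers the hardness of Lattice Matching.

## 2 Hardness of Minimum Submodular Cost Allocation

We start from the following NP-complete problem [5].

**3-Coloring.** Given a graph $H=(U,E)$, decide whether some map $\ell:U\to\{1,2,3\}$ has $\ell(u)\ne\ell(v)$ for every edge $uv\in E$.

**Proof of Theorem 1.** Labels are taken modulo 3. For each edge $uv\in E$, with its ends in an arbitrary fixed order, and each label $i$, create three new vertices $a,m,b$ and the path

$$u\ \overset{i}{\text{———}}\ a\ \overset{i+1}{\text{———}}\ m\ \overset{i+2}{\text{———}}\ b\ \overset{i}{\text{———}}\ v,\qquad\text{with } c_{im}=1 .$$

Call this the *$i$-path* of $uv$, and call the number above an edge its *type*. All other coefficients are 0. The ground set $V$ consists of $U$ and the $9|E|$ new vertices. The graph $G_j$ has two opposite arcs for each edge of type $j$. The instance can be built in polynomial time.

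Identify a partition $(A_1,A_2,A_3)$ of $V$ with the labeling $\ell$ that equals $j$ on $A_j$. All terms of the cost are nonnegative, so the cost is zero exactly when:

1. the middle vertex of an $i$-path never has label $i$; and
2. every edge of type $j$ has label $j$ at both ends or at neither end.

We show that such a labeling exists if and only if $H$ is 3-colorable.

Suppose that $\ell$ has cost zero and that $\ell(u)=\ell(v)=i$ for some $uv\in E$. On the $i$-path of $uv$, the outer edges force $\ell(a)=\ell(b)=i$. The inner edges then exclude the labels $i+1$ and $i+2$ at $m$, and condition 1 excludes $i$. No label remains for $m$, a contradiction. Hence $\ell$ properly colors $H$.

Conversely, let $\ell$ be a proper 3-coloring of $H$. The two ends of an $i$-path are never both labeled $i$, so we can extend $\ell$ to each $i$-path by the applicable row of this table.

| $\ell(u)$ | $\ell(a)$ | $\ell(m)$ | $\ell(b)$ | $\ell(v)$ |
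|:-:|:-:|:-:|:-:|:-:|
| $\ne i$ | $i+1$ | $i+1$ | $i+1$ | $\ne i$ |
| $\ne i$ | $i+1$ | $i+1$ | $i$ | $i$ |
| $i$ | $i$ | $i+2$ | $i+2$ | $\ne i$ |

Each row satisfies conditions 1 and 2, and different paths share no new vertex. The extended labeling therefore has cost zero. ∎

**Remark.** An algorithm with a finite multiplicative guarantee must return a partition of cost zero whenever one exists, so no such algorithm runs in polynomial time unless P = NP. Theorem 1 extends to each fixed $k>3$ by setting $f_i(S)=|S|$ for $i>3$.

## 3 NP-completeness of Partition Matching and Lattice Matching

The two problems in this section are the intermediate steps of the proof in [4]. Here their hardness is a by-product of the reduction above.

**Partition Matching.** The input consists of families $\mathcal P_1,\dots,\mathcal P_k$ of subsets of $V$, where the members of each family are pairwise disjoint. The question is whether $V$ is a disjoint union of members of $\mathcal P_1\cup\dots\cup\mathcal P_k$.

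**Proof of Corollary 2.** The chosen members form a certificate, so the problem is in NP. For hardness, take the instance of Section 2 and view each $G_j$ as an undirected graph on $V$. A vertex $m$ with $c_{jm}=1$ is isolated in $G_j$, because its two edges have types $j+1$ and $j+2$. Let $\mathcal P_j$ consist of the vertex sets of all connected components of $G_j$ other than these singletons $\{m\}$.

We have $\delta_{G_j}(S)=0$ exactly when $S$ is a union of components of $G_j$. Hence
$$f_j(S)=0\iff S\text{ is a (possibly empty) union of members of }\mathcal P_j. \tag{$*$}$$
By $(*)$, a partition of cost zero splits into a solution of Partition Matching. Conversely, given such a solution, assign each chosen set to one family containing it, and let $A_j$ be the union of the sets assigned to $\mathcal P_j$. Then $(A_1,A_2,A_3)$ is a partition of cost zero. This proves hardness for $k=3$. For larger $k$, add empty families. ∎

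**Lattice Matching.** The input consists of families $\mathcal L_1,\dots,\mathcal L_k\subseteq 2^V$ closed under union and intersection. Each $\mathcal L_j$ is specified by a directed graph on a subset of $V$, and consists of the sets of vertices of that graph with no leaving arc. The question is whether $V$ has a partition $(A_1,\dots,A_k)$ with $A_j\in\mathcal L_j$ for all $j$.

**Corollary 3** (Ene and Vondrák [4]). *Lattice Matching is NP-complete for $k=3$.*

**Proof.** A proposed partition can be checked in polynomial time. Given an instance of Partition Matching with $k=3$, specify $\mathcal L_j$ by placing a complete directed graph on each member of $\mathcal P_j$. Then $\mathcal L_j$ consists of the unions of members of $\mathcal P_j$, so the two instances have the same answer. ∎
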